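\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X_T}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{\bf Every Bid Counts: The Effective Sample Size of a Data Marketplace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A data marketplace sells many datasets, each with its own demand curve, and uses earlier bids to price later datasets. We determine how much those bids are worth. A seller meets $n$ bidders in each of $T$ rounds and competes with the best of $M$ arbitrary truthful mechanisms. The valuation distributions may change adversarially, subject only to sharing a known component of mass $\rho\ge0$. Up to logarithmic factors, the minimax excess regret per buyer is $N^{-1/2}$, where
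\[
N=n+\frac{(1+\rho n)\,T}{\log M}.
\]
For $\beta$-smooth densities that are bounded below and have strongly concave revenue, it is $N^{-2\beta/(2\beta+1)}$. These are the rates for pricing a single market with $N$ bidders. A past auction is therefore worth one observation when $\rho=0$, and order $n$ observations when $\rho$ is a positive constant. The same rates govern learning the Bayesian optimal mechanism under an unknown prior over demand curves. The results for posted-price revenue and for smooth demand require $\rho n$ to be at least polylogarithmic. The main tool is a nearly unbiased estimator of the revenue of any mechanism, however unstable, that is accurate to order $(\rho n)^{-1/2}$ from one auction and needs no validation bids.
\end{abstract}

\section{Introduction}

A seller of data rarely knows what a new dataset is worth to its buyers. She does have the bids placed on earlier datasets, but those came from different demand curves and cannot simply be merged with the current ones. They can still teach her which rule for turning bids into prices works well in her marketplace. How much is this history worth?

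\citet{Gao} studied the question through their Maximum Auction-to-Posted Price (MAPP) mechanism, which runs a bid-independent auction and then posts the largest auction price. Kernel estimation from the $n$ current bids gives regret of order $n^{-2/3}$. If the log-densities are close to a low-dimensional linear family, and roughly $n$ earlier auctions each attracted $n^{3/2}$ bids, they obtain order $n^{-1}$ up to logarithms. This shows that history can help one mechanism in one model. It does not say how quickly the seller can learn the \emph{best} mechanism, or what happens when the model is wrong.

The general theory of learning auctions treats an entire auction as one observation \citep{MR,BSV,Dudik}. It learns the best of $M$ mechanisms with error $\sqrt{\log M/T}$ per buyer. Ignoring history gives error $n^{-1/2}$. Together these amount to a sample of size $n+T/\log M$, although the seller has seen $nT$ bids.

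The obstacle is that payments within an auction can be strongly dependent, as in the hat puzzles used by \citet{Aggarwal}. Let valuations be $1/2$ or $1$ with equal probability. Offer a bidder the price $1$ if an odd number of the other bids equal $1$, and the price $1/2$ otherwise. This auction is truthful. For large $n$, its realized revenue per bidder is close to $3/4$ or to $1/4$ according to a single parity bit.

This paper introduces the Screen--Tilt--Extrapolate Pricing (STEP) mechanism, which removes this obstacle, and proves that its regret is optimal up to logarithmic factors. Suppose that all valuation distributions share a component of mass $\rho$. The effective sample size is then
\begin{equation}\label{eq:N}
N=n+\frac{(1+\rho n)\,T}{\log M}.
\end{equation}
The minimax excess regret is $N^{-1/2}$ for general demand (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is $N^{-2\beta/(2\beta+1)}$ for $\beta$-smooth densities with strongly concave revenue (Theorem~\ref{thm:smooth}). When densities are bounded below, the sum $n+T/\log M$ thus becomes the product $nT/\log M$. No stability of the mechanisms and no low-dimensional model of demand is needed. The overlap itself cannot be dropped: at $\rho=0$ the sum is optimal, even for choosing between two mechanisms.

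When demand curves are drawn from a prior, the optimal truthful auction is that of \citet{Segal}, which requires knowledge of the prior. Our results show that a $d$-parameter prior can be learned for this purpose as quickly as a monopoly price is learned from $nT/d$ independent bids. They also show that an error of $\varepsilon$ in total variation about the law of the bids costs only about $\varepsilon/\sqrt n$ per buyer.

Section~\ref{sec:background} gives the model. Section~\ref{sec:mech} describes STEP and its incentive properties, and Section~\ref{sec:regret} states the regret bounds. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. The proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Model Setup}

In round $t=1,\dots,T$, a dataset is offered in unlimited supply to $n\ge2$ new bidders. Their valuations are independent draws from an unknown distribution $F^{(t)}$ on $[0,1]$. Later buyers in that round have the same distribution and face a posted price. The distribution $F^{(t)}$ may depend arbitrarily on earlier rounds. As in \citet{Gao}, the seller learns from the auction bids only.

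For a distribution $F$, write $S(p)=F([p,1])$, $R(p)=pS(p)$ and $F\psi=\int\psi\,dF$. Hats denote the empirical versions based on the bid profile $b=(b_1,\dots,b_n)$.

\begin{assumption}[Overlap]\label{as:overlap}
The seller knows a probability measure $\nu$ and a number $\rho\in[0,1]$ such that $F^{(t)}\ge\rho\nu$, as measures, for all $t$.
\end{assumption}

\noindent
The assumption is empty when $\rho=0$. It holds with $\nu$ uniform when the densities have a common positive lower bound on an interval, which is a uniform version of the positivity assumed by \citet{Gao}. It also holds, with $\nu$ a point mass at zero, when each invited bidder independently stays away with probability $\rho$.

\subsection{Incentive Measures}

\noindent\textbf{Pricing functions.}
A mechanism $\pi$ is a measurable map from $b$ to prices $(p_0,p_1,\dots,p_n)$ in $[0,1]$. Bidder $i$ buys at $p_i$ if $b_i\ge p_i$. Afterwards anyone, including an unsuccessful bidder, may buy at the posted price $p_0$. We call $\pi$ \emph{admissible} if, for every $i\ge1$,
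\[
p_i\text{ does not depend on }b_i\qquad\text{and}\qquad p_i\le p_0 .
\]

\noindent\textbf{Individual rationality and incentive compatibility.}
Under an admissible mechanism, bidder $i$ cannot influence $p_i$ and cannot obtain the dataset for less. Bidding her valuation $v_i$ gives utility $(v_i-p_i)_+$. This is nonnegative, and no misreport or delay gives more. Every version of MAPP is admissible.

\subsection{Regret Measure}

\noindent\textbf{Instantaneous regret.}
Let $\lambda\in[0,1]$ be the share of buyers who face the posted price. Put $\lambda_0=\lambda$ and $\lambda_i=(1-\lambda)/n$ for $i\ge1$. The expected revenue per buyer is
\[
V(\pi,F)=\E_{b\sim F^n}\sum_{i=0}^n\lambda_iR(p_i(b)).
\]
The instantaneous regret is $r^{(t)}(\pi)=\sup_pR^{(t)}(p)-V(\pi,F^{(t)})$. The case $\lambda=1$ is the criterion of \citet{Gao}, in expectation, and $\lambda=0$ is the digital goods auction.

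\smallskip
\noindent\textbf{Excess regret.}
In round $t$ the seller has $M\ge2$ admissible candidates $\pi^{(t)}_1,\dots,\pi^{(t)}_M$, which she can run on any profile. They may depend on the past, so a candidate can itself be a learning algorithm such as online MAPP. Randomized candidates are covered by drawing their seeds at the start of the round. If the seller uses $\hat\pi^{(t)}$, her excess regret is
\[
\X=\max_{j\le M}\ \frac1T\sum_{t=1}^T\E\bigl[r^{(t)}(\hat\pi^{(t)})-r^{(t)}(\pi_j^{(t)})\bigr].
\]

\section{Mechanism Designs for Heterogeneous Datasets}\label{sec:mech}

Throughout, $L=\lceil40\log_2(nT)\rceil$. Let $\G$ be the set of multiples of $2^{-L}$ in $[0,1)$. For a price $p$, let $\fl p$ be the largest point of $\G$ not exceeding $p$.

\subsection{STEP Mechanism}\label{sec:step}

We fix a round and a candidate. The first step removes prices that are evidently poor. The other two compute a score for the result.

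\smallskip
\emph{Step I: Screen.}
Put $\hat R_0=\hat R$ and $\hat R_i(p)=\frac pn\#\{l\ne i:b_l\ge p\}$ for $i\ge1$. Define the deficit $d_i(p)=\max_\G\hat R_i-\hat R_i(p)$, and let $\tau=4\sqrt{L/n}$. Round every price down to $\G$. Then modify each auction price $p_i$ in two moves, breaking ties by a fixed rule.
\begin{enumerate}
\item If a lower grid price has deficit less than $d_i(p_i)-\tau$, replace $p_i$ by a minimizer of $d_i$ over the lower grid prices.
\item If now $d_i(p_i)>3\tau$, replace $p_i$ by the smallest grid price with $d_i\le2\tau$.
\end{enumerate}
Treat $p_0$ in the same way, with ``higher'' for ``lower'' and ``largest'' for ``smallest.'' Call the resulting mechanism $\pi^\circ$.

\smallskip
\emph{Step II: Tilt.}
Let $\psi:[0,1]\to[0,1]$, let $\mu$ be a measure of mass $m$, and let $z\in(0,1]$. The resampler $\mathrm{Res}(\psi,\mu,z)$ repeats the following trial until it has produced $n$ outputs.
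\begin{quote}
With probability $zm/(1+zm)$, output a fresh draw from $\mu/m$. Otherwise read the next unread bid $v$. Discard it with probability $z\psi(v)$, and output it if it is not discarded.
\end{quote}
If the bids run out, the resampler returns $b$ itself.

We tilt in a random direction. Draw a level $l$ uniformly from $\{1,\dots,L\}$. Give independent uniform signs to the $2^l$ dyadic cells of $[0,1]$ at that level. (Cells are closed on the left, and the last one contains $1$.) Let $\xi(v)$ be the sign of the cell containing $v$.

For positive $p\in\G$, the binary expansion of $1-p$ writes $[p,1]$ as a disjoint union of dyadic cells, at most one from each level. Let $\zeta(p)$ be $L$ times the sign of the level-$l$ cell in this union. Put $\zeta(p)=0$ if there is no such cell or if $p=0$. Then $\E[\zeta(p)\xi(v)]=\one\{v\ge p\}$ for $p>0$. Averaging over the level and signs therefore gives
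\begin{equation}\label{eq:factor}
\E\bigl[\zeta(p)(\hat F\xi-F\xi)\mid b\bigr]=\hat S(p)-S(p),\qquad p\in\G .
\end{equation}
For $k=1,\dots,L$, form the two synthetic profiles
\[
b^{\pm,k}=\mathrm{Res}\bigl(\one\{\xi=\pm1\},4\nu,z_k\bigr),\qquad z_k=\frac{k^2}{20L^3}\sqrt{\frac\rho n}.
\]

\emph{Step III: Extrapolate.}
For a function $g$ of profiles, define
\begin{equation}\label{eq:corr}
\mathcal Cg=\sum_{k=1}^L a_k\frac{g(b^{-,k})-g(b^{+,k})}{nz_k},
\qquad a_k=\frac{2(-1)^{k-1}(L!)^2}{(L-k)!\,(L+k)!}.
\end{equation}
The score of a mechanism with prices in $\G$ is
\begin{equation}\label{eq:score}
\hat V(\pi)=\sum_{i=0}^n\lambda_i\hat R(p_i(b))-\mathcal Cg_\pi,
\qquad g_\pi=\sum_{i=0}^n\lambda_i\,p_i\,\zeta(p_i).
\end{equation}
The first term evaluates the prices on the bids that produced them, so it is biased. The second term estimates that bias from the response of the prices to a small tilt.

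\subsection{Incentive Guarantees}

Screening could spoil incentives by moving an auction price above the posted price. The opposite directions used in Step~I prevent this.

\begin{proposition}\label{prop:screen}
If $\pi$ is admissible, so is $\pi^\circ$. On every profile, all prices of $\pi^\circ$ satisfy $d_0(p_i)\le4\tau$. For every $F$, we have $V(\pi^\circ,F)\ge V(\pi,F)-2^{1-L}$.
\end{proposition}

\subsection{Online STEP Mechanism}\label{sec:online}

Suppose first that
\begin{equation}\label{eq:thick}
\rho n\ge1600L^8 ,
\end{equation}
and put $B=4\tau+280L^4/\sqrt{\rho n}$. Start with equal weights on the candidates, and do the following in each round.
\begin{enumerate}
\item Draw a candidate with probability proportional to its weight, and run its screened version.
\item Compute the score $\hat V_j$ of every screened candidate by Eq.~\eqref{eq:score}.
\item Multiply the weight of candidate $j$ by $\exp\bigl(B^{-1}\sqrt{8\log M/T}\,\hat V_j\bigr)$.
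\end{enumerate}
If Eq.~\eqref{eq:thick} fails and $\lambda=0$, take $B=1$ and use the realized revenue $n^{-1}\sum_{i\ge1}p_i\one\{b_i\ge p_i\}$ as the score.

Each candidate is run on at most $2L+1$ profiles per round. The scores affect only later rounds, so every buyer faces an admissible mechanism.

\section{Regret Analysis}\label{sec:regret}

We first analyze the score in one round and then the regret over all rounds. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

\subsection{Evaluation in a Single Round}

\begin{theorem}[Evaluation of arbitrary mechanisms]\label{thm:eval}
Suppose that $F\ge\rho\nu$ and Eq.~\eqref{eq:thick} holds. For every mechanism $\pi$ with prices in $\G$,
\[
|\E\hat V(\pi)-V(\pi,F)|\le L2^{-L},
\qquad\text{and always}\qquad
|\mathcal Cg_\pi|\le\frac{140L^4}{\sqrt{\rho n}}.
\]
\end{theorem}

\noindent
Realized revenue is unbiased but can have constant variance. In-sample revenue is accurate to order $n^{-1/2}$, but its bias can have the same order and does not average out over rounds. The score has negligible bias and a small correction at once. Up to logarithms, each tilt discards $k=\sqrt{\rho n}$ bids. Using those bids as a validation set would give error $k^{-1/2}$, whereas Theorem~\ref{thm:eval} gives $k^{-1}$.

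\subsection{Average Regret}

\subsubsection{General Demand}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:overlap} hold, and suppose that either $\lambda=0$ or Eq.~\eqref{eq:thick} holds. With $N$ as in Eq.~\eqref{eq:N}, online STEP satisfies
\[
\X\le CL^4N^{-1/2}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\nu$ be uniform on $[0,1]$ and let $0\le\rho\le1/4$. For all $n,T,M$ and $\lambda$, there are $M$ fixed admissible candidates and at most $M$ priors on distributions $F\ge\rho\nu$ with the following property. Every policy of the seller has
\[
\X\ge cL^{-1}N^{-1/2}
\]
when the $F^{(t)}$ are drawn independently from one of these priors.
\end{theorem}

\noindent
The bounds match in $n$, $T$, $M$ and $\rho$ simultaneously. In the lower bound, the low-order digits of the bids carry a secret that indicates the better price. The secret can be read only when the numbers of high and low bids both pass given thresholds. Reading it thus uses up nearly all the information that could be used to check it. The only slack comes from the fluctuation, of order $\sqrt{\rho n}$, in the number of bids drawn from $\nu$.

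\subsubsection{Smooth Demand}

Rates faster than $n^{-1/2}$, such as those of \citet{Segal} and \citet{Gao}, rest on curvature of the revenue curve. We assume it explicitly.

\begin{assumption}[Smoothness and curvature]\label{as:smooth}
For known $\beta\ge1$ and $\rho,\Lambda,\kappa>0$, each $F^{(t)}$ has a density $f\ge\rho$ on $[0,1]$ with $\beta$-H\"older norm at most $\Lambda$. Its revenue curve is $\kappa$-strongly concave. Here $\beta=1$ means that $f$ is Lipschitz.
\end{assumption}

\begin{theorem}[Minimax rate under curvature]\label{thm:smooth}
Let Assumption~\ref{as:smooth} hold and let $n\ge CL^{12+2\beta}$, where constants may depend on $(\beta,\rho,\Lambda,\kappa)$.
\begin{enumerate}
\item[(i)] There is a policy, admissible in every round, with $\X\le CL^CN^{-2\beta/(2\beta+1)}$.
\item[(ii)] If $\rho\le1/2$, $\Lambda\ge2$ and $\kappa\le1$, then $\X\ge cN^{-2\beta/(2\beta+1)}$ in the sense of Theorem~\ref{thm:lower}, with priors on distributions satisfying Assumption~\ref{as:smooth}.
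\end{enumerate}
\end{theorem}

\noindent
The policy in part (i), given in Appendix~\ref{app:smooth}, averages the candidates' prices. It uses the resampler to estimate marginal revenue at the averaged price, on a much finer scale than one auction could resolve.

For Lipschitz densities, the rate $n^{-2/3}$ becomes $(nT/\log M)^{-2/3}$ once $T\ge\log M$. Suppose that the best candidate has regret of order $1/n$, as in the exploitation stage of \citet{Gao}. Ignoring logarithms, the seller matches this regret \emph{including its leading constant} once $T\gg n^{1/(2\beta)}\log M$. The generic bound gives that conclusion only when $T\gg n^2\log M$.

\subsection{Learning the Optimal Mechanism}\label{sec:bayes}

Now let the $F^{(t)}$ be independent draws from an unknown prior $\Pi$ on distributions satisfying Assumption~\ref{as:overlap}. Write $P_\Pi=\int F^n\,d\Pi(F)$ for the law of a bid profile. Let $V^*(\Pi)$ be the supremum of $\int V(\pi,F)\,d\Pi(F)$ over admissible $\pi$. For $\lambda=0$, this is the revenue per bidder of the optimal auction of \citet{Segal}.

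\begin{proposition}[Cost of a wrong prior]\label{prop:robust}
Suppose that Eq.~\eqref{eq:thick} holds, and let $\Pi'$ be another such prior with $\mathrm{TV}(P_\Pi,P_{\Pi'})\le\varepsilon$. Take any admissible mechanism within $2^{-L}$ of optimal for $\Pi'$. Under $\Pi$, its screened version earns at least
\[
V^*(\Pi)-CL^4\varepsilon/\sqrt{\rho n}-CL2^{-L}.
\]
\end{proposition}

\begin{corollary}\label{cor:bayes}
Suppose that Eq.~\eqref{eq:thick} holds.
\begin{enumerate}
\item[(i)] Let $\Pi$ belong to a known family $\mathcal P$. Suppose that the bid laws of $M$ members of $\mathcal P$ approximate those of all members within $1/(nT)$ in total variation. Under their respective hypotheses, the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:smooth} then hold for the average revenue shortfall from $V^*(\Pi)$. The lower bounds hold for this shortfall with $|\mathcal P|\le M$.
\item[(ii)] Let $\mathcal M$ be a class of admissible mechanisms whose functions $(b,i)\mapsto p_i(b)$ have pseudo-dimension $d\ge1$. The seller can make her average shortfall from the best mechanism in $\mathcal M$ at most $CL^5\sqrt{d/(\rho nT)}$.
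\end{enumerate}
\end{corollary}

\noindent
Suppose that $\mathcal P$ has $d$ bounded parameters and that $P_\Pi$ is Lipschitz in them, with a constant polynomial in $n$. Then part (i) applies with $\log M=O(dL)$. For fixed $\rho>0$ and up to logarithms, the shortfall is at most $\sqrt{d/(nT)}$ in general and $(d/(nT))^{2\beta/(2\beta+1)}$ under curvature. The demand curves themselves may be infinite-dimensional.

\section{Related Work}\label{sec:related}

\noindent\textbf{Mechanism Design.}
Bid-independent auctions were developed by \citet{Segal} and \citet{Goldberg}, and \citet{BBHM} connected them to learning within one market. \citet{CR} and \citet{GHZ} study learning from past auctions when bidders are independent. Here the unobserved demand curve makes them dependent. The bounds of \citet{MR}, \citet{BSV} and \citet{Dudik} allow dependence, but their error per buyer does not decrease with $n$ in our setting. The robustness theorems of \citet{BCD} and \citet{Makur} lose an amount of order $\varepsilon$ per buyer. Proposition~\ref{prop:robust} gains a factor of about $\sqrt n$ for conditionally independent bidders.

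\medskip\noindent\textbf{Risk Estimation.}
The correction $\mathcal C$ estimates optimism in the sense of \citet{Efron}. The closest method is the coupled bootstrap of \citet{OLT}, which evaluates an arbitrary algorithm by thinning Poisson data and trades bias against variance. Adding noise and extrapolating to zero noise is the idea of \citet{CS}. Padding a sample with artificial points recalls \citet{AGSV}, and the dyadic representation of thresholds is familiar from \citet{DNPR}. Proposition~\ref{prop:robust} parallels the regret--Hellinger inequalities of Gaussian empirical Bayes \citep{JZ,CW}, the second of which also uses polynomial approximation.

\medskip\noindent\textbf{Online Learning.}
Our weight updates are standard \citep{CBL,CMS}, as is the route from second-order bounds to fast rates \citep{GSE,Win}. The new ingredient is the feedback given to them. Choosing an algorithm across tasks is the subject of meta-learning \citep{Baxter,Maurer,Ali}. The secret sharing scheme is that of \citet{Shamir}, which \citet{NR} used for lower bounds in forecast aggregation.

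\section{Conclusion}\label{sec:conclusion}

For the purpose of choosing among $M$ truthful mechanisms, $T$ different markets with $n$ bidders each are worth one market with $n+(1+\rho n)T/\log M$ bidders. This holds for general demand and, at fixed positive $\rho$, for every smoothness level $\beta\ge1$ under curvature.

Several questions remain. First, our logarithmic factors and the threshold in Eq.~\eqref{eq:thick} are large, so the results identify rates and do not establish practical performance. Second, we have not determined the rate for posted-price revenue below that threshold, where the purchases of later buyers may be needed. Third, STEP may quote more than the two auction prices of MAPP, and the cost of a two-price restriction is unknown.

\appendix

\section{Proof of Proposition~\ref{prop:screen}}

Each auction price is modified using only the other bids, so bid independence is preserved. Since $0\le\hat R_0-\hat R_i\le1/n$, we have $|d_i-d_0|\le1/n\le\tau/4$. The final prices have $d_i(p_i)\le3\tau$, and hence $d_0(p_i)\le4\tau$.

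Fix $i\ge1$ and consider the prices after the first move. Rounding is monotone, and the first move can only lower $p_i$ and raise $p_0$. Thus $p_i\le p_0$. Moreover,
\[
d_i(p_i)\le\min_{q\le p_i}d_i(q)+\tau,\qquad d_0(p_0)\le\min_{q\ge p_0}d_0(q)+\tau,
\]
with minima over $\G$. Let $q_i$ and $q_0$ be the replacement prices in the second move, and let $\hat p$ maximize $\hat R_0$ on $\G$. As $d_i(\hat p)\le\tau/4$, we have $q_i\le\hat p\le q_0$.

If $p_0>\hat p$, then $q_i\le p_0$. Otherwise $d_0(p_0)\le\tau$, so $d_i(p_0)\le2\tau$, and again $q_i\le p_0$. If $p_i<\hat p$, then $p_i\le q_0$. Otherwise $d_i(p_i)\le5\tau/4$, so $d_0(p_i)\le2\tau$, and again $p_i\le q_0$. Hence $\max(p_i,q_i)\le\min(p_0,q_0)$, which proves admissibility.

The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality gives $\|\hat S-S\|_\infty\le\sqrt{L/n}$ except with probability $2e^{-2L}$. On this event, $|\hat R_i-R|\le\tau/2$ for all $i$. Every replacement raises $\hat R_i$ by at least $\tau$, so it does not lower $R$. Rounding down loses at most $2^{-L}$. The total expected loss is at most $2^{-L}+2e^{-2L}\le2^{1-L}$. \qed

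\section{Proof of Theorem~\ref{thm:eval}}

\begin{lemma}\label{lem:extra}
Let $\Phi$ be analytic near the complex disc $|z|\le z_*$ and bounded by $A$ on it. Put $z_k=k^2z_*/(2L^3)$. Then $|a_k|\le2$ and
\[
\Bigl|\sum_{k=1}^La_k\Phi(z_k)-\Phi(0)\Bigr|\le4LA2^{-L}.
\]
\end{lemma}

\begin{proof}
The bound on $a_k$ follows from $(L!)^2\le(L-k)!(L+k)!$. Factoring $l^2-k^2$ shows that $a_k=\prod_{l\le L,\,l\ne k}l^2/(l^2-k^2)$. These are the Lagrange weights for evaluation at zero, so the formula is exact for polynomials of degree less than $L$. By Cauchy's estimates, the remaining part of the Taylor series is at most $2A2^{-L}$ on $|z|\le z_*/2$, and it vanishes at zero.
\end{proof}

The \emph{ideal run} of a resampler uses the same coins, but continues the list $b$ with further independent draws from $F$. It equals the actual run unless the bids run out.

\begin{lemma}\label{lem:res}
Let $\mu\ll F$ have mass $m\ge F\psi$, and put $\chi=d\mu/dF-\psi$. Suppose that $\|\chi\|_{L^2(F)}\le\sigma$ and $\|\chi\|_{L^\infty(F)}\le\sigma\sqrt n$. Define
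\[
z_*=\frac1{2\sigma\sqrt n},\qquad G_z=\frac{1+z\chi}{1+zF\chi}\,F .
\]
\begin{enumerate}
\item[(a)] Let $0<z\le\min(1,1/m)$. The outputs of the ideal run have law $G_z^n$ and are independent of the list of discarded values. The bids run out with probability at most $\exp\{-nz(\sqrt m-\sqrt{F\psi})^2/2\}$.
\item[(b)] For bounded $g$, the function $\Phi(z)=\int g\,dG_z^n$ is analytic near $|z|\le z_*$ and bounded there by $2\|g\|_\infty$. Also $\Phi'(0)=n\E[g(b)(\hat F\chi-F\chi)]$.
\item[(c)] If $0\le z\le\min\{1,z_*/(2L)\}$ and $0\le g\le1$, then $\int g\,dG_z^n\le3(\E g(b)+2^{-L})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ideal trials are i.i.d., and the law of an output is proportional to $z\mu+(1-z\psi)F$. Given which trials produce outputs, the output values are i.i.d.\ from this law and independent of the discarded values. This gives the first assertion.

Continue the trials until $n$ bids have been read. Let $U$ be the number of discards and $U'$ the number of fresh draws. Then $U$ is binomial with parameters $n$ and $zF\psi$, and $U'$ is an independent sum of $n$ geometric variables of mean $zm$. Running out requires $U>U'$, which is impossible if $F\psi=0$. Otherwise put $s=\sqrt{F\psi/m}\le1$. Then
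\[
\Pr(U>U')\le\E s^{U'-U}=\left(\frac{1+zF\psi\,(1/s-1)}{1+zm(1-s)}\right)^n.
\]
The denominator is at most $2$ and exceeds the numerator by $z(\sqrt m-\sqrt{F\psi})^2$.

(b) Write $dG_z/dF=1+e_z$, where $e_z=z(\chi-F\chi)/(1+zF\chi)$. For complex $|z|\le z_*$ we have $|zF\chi|\le1/2$. Hence $Fe_z=0$ and $\|e_z\|_2\le2|z|\sigma\le n^{-1/2}$. The product $Z=\prod_i(1+e_z(b_i))$ therefore satisfies $\E|Z|^2\le(1+1/n)^n\le e$. The function $\Phi(z)=\E[g(b)Z]$ is rational in $z$. The claims follow by the Cauchy--Schwarz inequality and by differentiating at zero.

(c) Here $|e_z|\le1/L$ and $\|e_z\|_2^2\le1/(4L^2n)$. Since $(1+x)^L\le1+Lx+L^2x^2$ for $|x|\le1/L$, we get $\E Z^L\le e^{1/4}$. H\"older's inequality gives $\E[gZ]\le e^{1/(4L)}(\E g)^{1-1/L}$. Finally, $y^{1-1/L}\le2\max(y,2^{-L})$ for $y\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
The absolute values of the $2L$ coefficients in Eq.~\eqref{eq:corr} sum to at most
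\begin{equation}\label{eq:coef}
\frac4{nz_1}\sum_{k\ge1}k^{-2}\le\frac{140L^3}{\sqrt{\rho n}}\le\frac1{10}.
\end{equation}
As $|g_\pi|\le L$, this proves the second claim.

Condition on the level and signs. Apply Lemma~\ref{lem:res} with $\mu=4\nu$ and $\psi_\pm=\one\{\xi=\pm1\}$. Since $d\nu/dF\le1/\rho$ and $\|d\nu/dF\|_2^2\le1/\rho$, we may take $\sigma=5/\sqrt\rho$. Then $z_*=\sqrt{\rho/n}/10$, and the nodes of Step~II are those of Lemma~\ref{lem:extra}. Each run exhausts the bids with probability at most $e^{-nz_1/2}\le e^{-L}$.

For bounded $g$, the function $\Psi(z)=(\Phi_-(z)-\Phi_+(z))/(nz)$ is analytic on the disc. By the maximum principle, it is bounded by $4\|g\|_\infty/(nz_*)\le\|g\|_\infty/L^4$. Since $\chi_--\chi_+=\xi$, we have $\Psi(0)=\E[g(b)(\hat F\xi-F\xi)]$. Lemma~\ref{lem:extra} controls the ideal runs, and Eq.~\eqref{eq:coef} controls their difference from the actual runs. Together they give
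\begin{equation}\label{eq:bias}
\bigl|\E\,\mathcal Cg-\E[g(b)(\hat F\xi-F\xi)]\bigr|\le\bigl(4L^{-3}2^{-L}+e^{-L}/5\bigr)\|g\|_\infty\le2^{-L}\|g\|_\infty .
\end{equation}
Take $g=g_\pi$ and average over the level and signs. By Eq.~\eqref{eq:factor}, $\E\,\mathcal Cg_\pi$ is within $L2^{-L}$ of $\E\sum_i\lambda_i(\hat R-R)(p_i(b))$. This proves the first claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

In each round, all scores lie in an interval of length $B$. Under Eq.~\eqref{eq:thick} this follows from Proposition~\ref{prop:screen} and Theorem~\ref{thm:eval}. Otherwise it is immediate. In both cases $B\le CL^4/\sqrt{1+\rho n}$.

For any such sequence of scores, exponential weighting with our learning rate satisfies
\[
\max_j\sum_t\hat V^{(t)}_j-\sum_t\sum_lw^{(t)}_l\hat V^{(t)}_l\le B\sqrt{T\log M/2},
\]
where $w^{(t)}$ is the normalized weight vector \citep[Theorem~2.2]{CBL}. The weights are fixed before the bids of round $t$ are drawn. The conditional bias of each score is at most $L2^{-L}$ by Theorem~\ref{thm:eval}. For realized revenue it is zero, by bid independence. Taking expectations and adding the loss from screening gives
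\[
\X\le B\sqrt{\log M/(2T)}+(2L+2)2^{-L}.
\]
Also, every screened price has revenue within $2^{-L}+4\tau+2\|\hat S-S\|_\infty$ of $\sup_pR(p)$. The DKW inequality therefore gives $\X\le C\sqrt{L/n}$. The smaller of the two bounds is at most $CL^4N^{-1/2}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $c_0$ be a small absolute constant. Let $d$ and $n_1$ be the integer parts of $\log_2M$ and $(1-\rho)n$. Put
\[
\Delta=\lceil2L\sqrt{1+\rho n}\,\rceil,\qquad n_0=n_1-2\Delta,\qquad
\alpha=\frac{c_0}{\max\{\sqrt n,\ \Delta,\ \Delta\sqrt{T/d}\}}.
\]
Then $\alpha\ge cL^{-1}N^{-1/2}$, so it suffices to prove $\X\ge c\alpha$.

\smallskip\noindent\textbf{Demand.}
Put $R_0=(1-\rho)/2$, and let $v_0\in[3/8,1/2]$ solve $v_0(1-\rho v_0)=R_0$. Each market has a sign $s$. A valuation is uniform on $[0,1]$ with probability $\rho$. Otherwise it is \emph{high} with probability $e^{s\alpha}/(2\cosh\alpha)$ and \emph{low} with the remaining probability. High valuations lie in $[1-\epsilon,1]$ and low ones in $[v_0,v_0+\epsilon]$, where $\epsilon>0$ is arbitrarily small. Their exact positions encode tags from a finite set. For all $p$,
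\begin{equation}\label{eq:two}
R(p)\le R_0+R_0\tanh(\alpha)\,s\,\one\{p>v_0+\epsilon\}+\epsilon,
\end{equation}
and equality holds within $2\epsilon$ at $p=v_0$ and at $p=1-\epsilon$. For $p\le v_0+\epsilon$, the inequality follows from $R(p)\le p(1-\rho p)$. For larger $p$, put $R_s=R_0(1+s\tanh\alpha)\ge\rho$ and use $R(p)\le p\{R_s+\rho(1-p)\}\le R_s$.

\smallskip\noindent\textbf{Priors.}
For $\omega\in\{\pm1\}^d$, the prior $\Pi_\omega$ draws $s$, a label $\ell\in\{1,\dots,d\}$ and a residue $o$ modulo $4\Delta$, uniformly and independently. Write $D_k=2k-n_0$. For each integer $k\equiv o$ with $\alpha|D_k|\le1$, it then draws an independent secret $y_k\in\{\pm1\}$ with mean
\begin{equation}\label{eq:secret}
\tfrac14\,\omega_\ell\,s\,e^{-s\alpha D_k}.
\end{equation}
In the field of a large prime order $Q$, write $y_k=y_k^++y_k^-$ with $y_k^+$ uniform. Give $y_k^+$ the threshold $k$, and give $y_k^-$ the threshold $n_0-k$. For each piece with a positive threshold, draw a uniform polynomial of degree less than that threshold whose constant term is the piece.

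Every tag contains $\ell$, $o$, all pieces with nonpositive thresholds, and a nonzero field element $x$ drawn uniformly for each valuation. A high tag also contains the values at $x$ of the polynomials for the $y_k^+$. A low tag contains those for the $y_k^-$. This defines $F$.

Let $K_+$ and $K_-$ count the high and low bids, and put $K=K_++K_-$ and $D=K_+-K_-$. Call secret $k$ \emph{open} if $K_+\ge k$ and $K_-\ge n_0-k$. Define the \emph{record} of a market to consist of $\ell,o,K_+,K_-$ and the open secrets.

If a secret is not open, one of its polynomials is seen at fewer points than its threshold. The values at these points are uniform and independent of both pieces. The other piece is by itself uniform and independent of the secret. Consequently, given the record, the law of the bids does not depend on $(s,\omega)$.

By Bernstein's inequality, $\Delta\le K-n_0\le3\Delta$ except with probability $2e^{-L}$, whether we count all $n$ bids or a fixed set of $n-1$. Call such counts \emph{regular}. An open index lies in the window $K_+-(K-n_0)\le k\le K_+$. For regular counts, this window contains between $\Delta+1$ and $3\Delta+1$ integers. So at most one secret is open, and every $k$ in the window has $|D-D_k|\le3\Delta$.

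We also use two elementary bounds. First, $\E|D|\le2\sqrt n$. Second, by Pinsker's inequality, changing $s$ changes the law of the counts by at most $C\alpha\sqrt n\le Cc_0$ in total variation.

\smallskip\noindent\textbf{Candidates.}
The candidate $\pi_\omega$ computes $p_i$ from the other bids and $p_0$ from all bids. It charges $1-\epsilon$ if some subset of these bids reconstructs a secret equal to $\omega_\ell$, and charges $v_0$ otherwise. Adding a bid cannot lower this price, so $\pi_\omega$ is admissible. Repeat candidates if $2^d<M$.

Fix one of the $n+1$ prices and count only the bids it uses. Let $A$ be the event that the counts are regular, $K\ge1$, and a secret is open. If the counts are regular and $\alpha|D|\le1/2$, then every $k$ in the window has $\alpha|D_k|\le1$. The residue $o$ then falls in the window with probability at least $1/4$. Thus
\[
\Pr(A)\ge\tfrac14\bigl(\tfrac34-4c_0-2e^{-L}\bigr)\ge\tfrac18 .
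\]
For the open index $k$, Eq.~\eqref{eq:secret} gives
\[
\E[s\one_A\one\{y_k=\omega_\ell\}]=\tfrac12\E[s\one_A]+\tfrac18\E[\one_Ae^{-s\alpha D_k}]\ge\frac1{64e}-Cc_0 .
\]
On $A$, the open secret is reconstructed unless two evaluation points coincide, which has probability at most $n^2/(Q-1)$. For small $c_0$ and large $Q$, every price $p$ of $\pi_\omega$ therefore satisfies
\begin{equation}\label{eq:gain}
\E[s\one\{p>v_0+\epsilon\}]\ge1/200\qquad\text{under }\Pi_\omega .
\end{equation}

\smallskip\noindent\textbf{The seller.}
Let $\omega$ be uniform. Fix a round, and condition on its label $\ell$, its sign $s$, and $\omega$. We show that flipping both $s$ and $\omega_\ell$ barely changes the law of the records up to this round. Erase all irregular records, at a cost of at most $4Te^{-L}$ in total variation.

An earlier market has its own sign $s'$, whose posterior given the counts is $e^{s'\alpha D}/(2\cosh\alpha D)$. Its record depends on $\omega_\ell$ only if its label is $\ell$ and a secret is open. Given the rest of the record, that secret has mean
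\[
\omega_\ell\,\frac{\sinh\{\alpha(D-D_k)\}}{4\cosh\alpha D},
\]
which is at most $\alpha\Delta$ in absolute value. The Kullback--Leibler divergence between the two laws of all earlier records is thus at most $CT\alpha^2\Delta^2/d\le Cc_0^2$.

In the current market, the flip changes the law of the counts by at most $Cc_0$. It changes the mean in Eq.~\eqref{eq:secret} of an open secret by at most $\alpha|D_k|\le\alpha(|D|+3\Delta)$, whose expectation is at most $5c_0$.

Averaging over $\ell$ and $\omega$, the laws of all bids up to this round given $s=1$ and given $s=-1$ are within $Cc_0+4Te^{-L}$ in total variation. For small $c_0$, every price $p$ chosen by the seller therefore has $\E[s\one\{p>v_0+\epsilon\}]\le1/400$.

By Eqs.~\eqref{eq:two} and~\eqref{eq:gain}, her shortfall from $\pi_\omega$ in each round, averaged over $\omega$, is at least $R_0\tanh(\alpha)/400-2\epsilon$. Take $\epsilon$ small and choose the worst $\omega$. \qed

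\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

In this appendix, constants depend on $(\beta,\rho,\Lambda,\kappa)$, and $X\lesssim Y$ means $X\le CL^CY$. A quantity is \emph{negligible} if its absolute value is $\lesssim(nT)^52^{-L/2}$, and hence $\lesssim(nT)^{-15}$. Assumption~\ref{as:overlap} and Eq.~\eqref{eq:thick} hold with $\nu$ uniform. Since $R(0)=R(1)=0$, the optimal price $p^*$ is interior. The derivative $R'(p)=S(p)-pf(p)$ is Lipschitz and vanishes at $p^*$.

\subsection{Clipping the Candidates}

Let $h_0$ and $h$ be the largest powers of $1/2$ not exceeding $n^{-1/(2\beta+1)}$ and $N^{-1/(2\beta+1)}$, respectively. Then
\begin{equation}\label{eq:scales}
h\le h_0,\qquad h_0^\beta\asymp(nh_0)^{-1/2}\le(nh)^{-1/2}.
\end{equation}
Call dyadic cells of width $h_0$ \emph{coarse}, and those of width $h$ \emph{fine}.

Let $K_h(p,v)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree less than $\beta$ on each fine cell. It vanishes unless $p$ and $v$ share a cell, and $|K_h|\le C/h$. By Taylor's theorem, $f_h(p)=\int K_h(p,v)\,dF(v)$ is within $Ch^\beta$ of $f(p)$. Thus
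\begin{equation}\label{eq:slope}
D(p):=S(\fl p)-pf_h(p)\qquad\text{satisfies}\qquad|D(p)-R'(p)|\le Ch^\beta .
\end{equation}

Define $K_{h_0}$ in the same way for coarse cells. On each coarse cell, write $n^{-1}\sum_iK_{h_0}(\cdot,b_i)$ as a polynomial in the variable rescaled to $[0,1]$. Round its coefficients to multiples of $h_0^\beta$, and call the result $\hat f_b$. A profile is \emph{typical} if
\[
\|\hat f_b-f\|_\infty+\|\hat S-S\|_\infty\le\delta:=C_1\sqrt L\,h_0^\beta .
\]
Apply Bernstein's inequality to each coefficient and the DKW inequality to $\hat S$. For large $C_1$, a profile with law $F^n$ is then atypical with probability at most $Cn2^{-L}$.

For $i\ge1$, let $c_i$ minimize $|\hat S(p)-p\hat f_b(p)|$ over $\G$, with bid $i$ omitted from both sums. The omission changes this function by at most $C\delta$. On typical profiles we therefore have $|R'(c_i)|\le C\delta$. Strong concavity gives $|c_i-p^*|\le\gamma:=C_2\delta$. Put $c_0=\max_{i\ge1}c_i$.

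For each $i\ge0$, project price $i$ of every candidate onto $[c_i-\gamma,c_i+\gamma]$. This projection is monotone in both the price and the center, so it preserves admissibility. On typical profiles it moves each price toward $p^*$ without passing it, so the expected loss is negligible. All clipped prices are within $2\gamma$ of $p^*$ on typical profiles.

If $T<\log M$, use any clipped candidate. Its regret is $\lesssim\gamma^2\lesssim N^{-2\beta/(2\beta+1)}$. For the rest of the proof of part (i), let $T\ge\log M$.

\subsection{Estimating Marginal Revenue}

\begin{lemma}\label{lem:grad}
Let $p(\cdot)$ be a price rule with $|p(b)-p^*|\le2\gamma$ on typical profiles. The seller can compute from $b$ a random linear functional $\Gamma$ such that, for every function $u$ of profiles with $|u|\le\min(1,2\gamma)$:
\begin{enumerate}
\item[(a)] $\E\,\Gamma u-\E[u(b)D(p(b))]$ is negligible;
\item[(b)] $\E(\Gamma u)^2\lesssim(nh)^{-1}\E u(b)^2$, up to a negligible additive term;
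\item[(c)] $|\Gamma u|\lesssim h^{-1}$ always, and $|\Gamma u|\lesssim(nh)^{-1}$ outside an event of probability $\lesssim n2^{-L}$ that does not depend on $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
A \emph{pilot} is a pair $\theta=(W,q)$, where $W$ is a coarse cell and $q$ is a polynomial on $W$ with coefficients rounded as above. Let $\theta(b)$ consist of the cell containing $p(b)$ and the restriction of $\hat f_b$ to that cell. Let $\mathcal N(b)$ be the set of pilots with
\[
\mathrm{dist}(W,p(b))\le4\gamma,\qquad\sup_W|q-\hat f_b|\le2\delta .
\]
For a large constant $C_3$, put
\[
\Delta=C_3L^4h_0^\beta,\qquad\sigma=\frac{2\Delta\sqrt{h_0}}\rho,\qquad z_*'=\frac1{2\sigma\sqrt n},\qquad z_k'=\frac{k^2z_*'}{2L^3}.
\]
By the choice of $C_3$ and the lower bound on $n$, we have $6\delta\le\Delta\le1$. Also $z_*'\asymp1/(C_3L^4)$.

For each $\theta=(W,q)\in\mathcal N(b)$ and $k\le L$, run $\mathrm{Res}(\one_W,\mu_\theta,z_k')$, where $\mu_\theta$ has density $(q+\Delta)_+$ on $W$. Let $\tilde b$ be the output and put $\tilde p=p(\tilde b)$. Define
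\[
\tilde f(x)=\frac1{nz_k'}\sum_{v\text{ discarded}}K_h(x,v),\qquad
H_{\theta,k}u=\one\{\theta(\tilde b)=\theta\}\,u(\tilde b)\,\tilde p\,\{\tilde f(\tilde p)-q(\tilde p)\}.
\]
With $\mathcal C$ and $\zeta$ as in Section~\ref{sec:step}, set
\begin{equation}\label{eq:gamma}
\Gamma u=u(b)\bigl\{\hat S(\fl{p(b)})-p(b)\hat f_b(p(b))\bigr\}
-\mathcal C\bigl[u\,\zeta(\fl p)\bigr]
-\sum_{\theta\in\mathcal N(b)}\sum_{k=1}^La_kH_{\theta,k}u .
\end{equation}

\emph{Reduction to fixed pilots.}
Let $\Theta_a$ be the nonrandom set of pilots with $\mathrm{dist}(W,p^*)\le2a\gamma$ and $\sup_W|q-f|\le a\delta$. Both $\gamma/h_0$ and $\delta/h_0^\beta$ are at most $C\sqrt L$. Hence $|\Theta_3|\lesssim1$, and always $|\mathcal N(b)|\lesssim1$. The latter bound gives $|\Gamma u|\lesssim h^{-1}$. Every typical profile satisfies
\begin{equation}\label{eq:pilots}
\theta(b)\in\Theta_1\subseteq\mathcal N(b)\subseteq\Theta_3 .
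\end{equation}
For the analysis, draw the coins and perform the runs for all pilots in $\Theta_3$.

For such a pilot, $\chi=\one_W(q+\Delta-f)/f$, and $\Delta/2\le f\chi\le3\Delta/2$ on $W$. So Lemma~\ref{lem:res} applies with our $\sigma$. Moreover,
\[
\bigl(\sqrt m-\sqrt{F(W)}\bigr)^2\ge\frac{(m-F(W))^2}{4m}\ge c\Delta^2h_0,
\qquad nz_1'\Delta^2h_0\asymp C_3L .
\]
For large $C_3$, each run thus exhausts the bids with probability at most $e^{-L}$. By Lemma~\ref{lem:res}(c), each ideal output is atypical with probability at most $Cn2^{-L}$.

\emph{The discarded bids.}
Consider an ideal run for a pilot in $\Theta_3$ at $z=z_k'$, and fix $x\in W$. The outputs divide the discards into $n$ i.i.d.\ blocks. In each block, the number of discards in the fine cell $J$ containing $x$ is geometric with mean $\bar m=zF(J)/(1+zF\chi)\le Ch$. Its $l$th moment is at most $l!\,\bar m(1+\bar m)^{l-1}$. Since $1/z\lesssim1$, it follows that
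\[
\E\tilde f(x)=\frac{f_h(x)}{1+zF\chi},\qquad\mathrm{Var}\,\tilde f(x)\lesssim(nh)^{-1}.
\]
This mean differs from $q(x)$ by at most $C(\delta+\Delta h_0)\lesssim(nh)^{-1/2}$. Using Bernstein's inequality for the second bound, we obtain
\begin{equation}\label{eq:held}
\E\{\tilde f(x)-q(x)\}^2\lesssim(nh)^{-1},\qquad|\tilde f(x)-q(x)|\lesssim(nh)^{-1/2}+(nh)^{-1},
\end{equation}
where the second bound fails with probability at most $2e^{-L}$. The discards are independent of $\tilde b$. Both bounds therefore hold at $x=\tilde p$ conditionally on $\tilde b$, whenever $\tilde p\in W$.

Let $\mathcal E$ be the event that $b$ is typical and that every run for $\Theta_3$ avoids exhausting the bids, has a typical output, and satisfies the second bound in Eq.~\eqref{eq:held} at $\tilde p$ if $\tilde p\in W$. Then $\Pr(\mathcal E^c)\lesssim n2^{-L}$.

Define $\Gamma^*$ by Eq.~\eqref{eq:gamma}, but with the last sum taken over $\Theta_1$ and computed from ideal runs. On $\mathcal E$, Eq.~\eqref{eq:pilots} shows that the terms with $\theta\notin\Theta_1$ vanish, so $\Gamma=\Gamma^*$. Both $\Gamma u$ and $\Gamma^*u$ have second moments $\lesssim h^{-2}$. By the Cauchy--Schwarz inequality, their means differ negligibly.

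\emph{The mean.}
By Eqs.~\eqref{eq:factor} and~\eqref{eq:bias}, the first two terms in Eq.~\eqref{eq:gamma} together have mean
\[
\E\bigl[u(b)\{S(\fl{p(b)})-p(b)\hat f_b(p(b))\}\bigr],
\]
up to $L2^{-L}$. For $\theta\in\Theta_1$, the ideal $H_{\theta,k}u$ has mean $\Psi_\theta(z_k')$, where
\[
\Psi_\theta(z)=\int\one\{\theta(b')=\theta\}\,u(b')\,p(b')\left\{\frac{f_h(p(b'))}{1+zF\chi}-q(p(b'))\right\}dG_z^n(b').
\]
By Lemma~\ref{lem:res}(b), this function is analytic and bounded by $C$ on $|z|\le z_*'$. Lemma~\ref{lem:extra} shows that $\sum_ka_k\Psi_\theta(z_k')$ is within $CL2^{-L}$ of $\Psi_\theta(0)$. By Eq.~\eqref{eq:pilots}, the sum of $\Psi_\theta(0)$ over $\Theta_1$ differs negligibly from
\[
\E\bigl[u(b)p(b)\{f_h(p(b))-\hat f_b(p(b))\}\bigr].
\]
Subtracting proves (a).

\emph{The size.}
On $\mathcal E$, $\Gamma u$ is a sum of $\lesssim1$ terms, each a coefficient times the value of $u$ at a profile. The first coefficient is within $C\delta$ of $R'(p(b))$, and $|R'(p(b))|\le C\gamma$. By Eq.~\eqref{eq:scales}, it is $\lesssim(nh)^{-1/2}$. The coefficients coming from $\mathcal C$ are $\lesssim n^{-1/2}$ by Eq.~\eqref{eq:coef}. The remaining ones are controlled by Eq.~\eqref{eq:held}. Since $|u|\le2\gamma\lesssim(nh)^{-1/2}$, this proves (c).

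Each profile $b'$ used in $\Gamma^*$ equals either $b$ or the output of an ideal run. Lemma~\ref{lem:res}(c) gives $\E u(b')^2\le4(\E u(b)^2+2^{-L})$. Combine this with the coefficient bounds, using the conditional second moment in Eq.~\eqref{eq:held} for the last sum. The contribution of $\mathcal E^c$ is negligible. This proves (b).
\end{proof}

\subsection{The Policy and the Upper Bound}

Keep a probability vector $w$ on the candidates, initially uniform. Let $p_{j,i}$ be price $i$ of clipped candidate $j$. In each round, charge the prices $\bar p_i=\sum_jw_jp_{j,i}$. This mechanism $\bar\pi$ is admissible.

Let $\Gamma_i$ be the functional of Lemma~\ref{lem:grad} for the rule $\bar p_i$. Put
\[
u_{j,i}=p_{j,i}-\bar p_i,\qquad Y_j=\sum_i\lambda_i\Gamma_iu_{j,i},\qquad U_j=\sum_i\lambda_i\E u_{j,i}(b)^2,
\]
where expectations are conditional on the past and on $F$. By linearity, $\sum_jw_jY_j=0$.

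Take $\eta=nh/(C_4L^{C_4})$ with $C_4$ large. If $\eta\max_j|Y_j|>1/2$, reset all the $Y_j$ to zero. By Lemma~\ref{lem:grad}(c), this happens with probability $\lesssim n^22^{-L}$ and changes their means negligibly. Then update $w_j\leftarrow w_j(1+\eta Y_j)$.

The weights remain positive and sum to one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and the final weight of candidate $j$ is at most one,
\begin{equation}\label{eq:prod}
\sum_t\bigl\{Y_j^{(t)}-\eta(Y_j^{(t)})^2\bigr\}\le\frac{\log M}\eta .
\end{equation}
Strong concavity and Eq.~\eqref{eq:slope} give
\[
R(p+u)-R(p)\le R'(p)u-\tfrac\kappa2u^2\le D(p)u-\tfrac\kappa4u^2+Ch^{2\beta}.
\]
By Lemma~\ref{lem:grad}(b) and the choice of $C_4$, we have $\eta\E Y_j^2\le\kappa U_j/4$ up to a negligible term. Now use Lemma~\ref{lem:grad}(a) and include the loss from clipping. Up to negligible terms,
\[
V(\pi_j,F)-V(\bar\pi,F)\le\E Y_j-\tfrac\kappa4U_j+Ch^{2\beta}\le\E[Y_j-\eta Y_j^2]+Ch^{2\beta}.
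\]
Average over rounds and apply Eq.~\eqref{eq:prod}. Since $N\asymp nT/\log M$,
\[
\X\lesssim\frac{\log M}{nhT}+h^{2\beta}\lesssim N^{-2\beta/(2\beta+1)}.
\]
This proves part (i).

\subsection{The Lower Bound}

Let $d$ be the smaller of $T$ and the integer part of $\log_2M$, so that $nT/d\asymp N$. Now put $h=\frac14(nT/d)^{-1/(2\beta+1)}$. Fix a smooth function $\phi$ supported in $[-1,1]$, with $|\phi(x)|\le|x|$ everywhere and $\phi(x)=x$ for $|x|\le1/2$.

Divide $[3/4,1]$ into $8L$ equal intervals, with centers $x_a$ and half-width $h_1=1/(64L)$. The Varshamov--Gilbert bound gives $2^L\ge d$ binary words $(s_{\ell a})_a$ of length $8L$ at mutual Hamming distance at least $L$ \citep[Lemma~2.9]{Tsybakov}. For $\omega\in\{\pm1\}^d$, the prior $\Pi_\omega$ draws a uniform label $\ell\le d$ and uses the revenue curve
\[
R(p)=p(1-p)+\epsilon\,\omega_\ell h^{\beta+1}\phi\Bigl(\frac{p-1/2}h\Bigr)+\epsilon h_1^{\beta+1}\sum_as_{\ell a}\,\phi\Bigl(\frac{p-x_a}{h_1}\Bigr).
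\]
For a small constant $\epsilon$, the function $f=-(R(p)/p)'$ is a density. It satisfies $f\ge1/2$, has H\"older norm at most $2$, and has $R''\le-1$.

For fixed $\omega$, densities with different labels are at squared Hellinger distance at least $c\epsilon^2L^{-2\beta}$. Maximum likelihood therefore recovers the label from either half of the bids with error probability at most $d\exp(-c\epsilon^2nL^{-2\beta})\le1/20$.

The candidate $\pi_\omega$ charges each half the price $(1+\epsilon h^\beta\omega_{\hat\ell})/2$, where $\hat\ell$ is estimated from the other half. It posts the larger of the two prices. Put $A=\epsilon^2h^{2\beta}/4$. A price with the correct sign earns $1/4+A$, and one with the wrong sign earns $1/4-3A$. Each price has the correct sign with probability at least $9/10$. So $\pi_\omega$ earns at least $1/4+3A/5$ under $\Pi_\omega$.

Now let $\omega$ be uniform and reveal all labels to the seller. Flipping the current $\omega_\ell$ affects at most $2nT/d$ bids in expectation. Each contributes Kullback--Leibler divergence at most $C\epsilon^2h^{2\beta+1}$. By Pinsker's inequality, the posterior mean $\bar\omega$ of $\omega_\ell$ satisfies $\E\bar\omega^2\le\E|\bar\omega|\le C\epsilon\le1/10$.

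Prices in $[3/4,1]$ earn less than $1/4$. Any other price $1/2+x$ has posterior expected revenue at most
\[
1/4-x^2+\epsilon h^\beta|\bar\omega x|\le1/4+A\bar\omega^2 .
\]
The seller's shortfall, averaged over $\omega$, is thus at least $A/2$ in every round. This proves part (ii). \qed

\section{Proofs for Section~\ref{sec:bayes}}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Let $\pi'$ be the screened version of the given mechanism. Let $\pi$ be the screened version of a mechanism within $2^{-L}$ of optimal for $\Pi$. Averaged over the seller's coins, $\hat V(\pi)-\hat V(\pi')$ is a function of $b$ bounded by $B$. Its means under $P_\Pi$ and $P_{\Pi'}$ therefore differ by at most $2B\varepsilon$.

By Theorem~\ref{thm:eval} and Proposition~\ref{prop:screen}, its mean under $P_{\Pi'}$ is at most $CL2^{-L}$. By the same results, its mean under $P_\Pi$ is at least $V^*(\Pi)-\int V(\pi',F)\,d\Pi(F)-CL2^{-L}$. Finally, $B\le CL^4/\sqrt{\rho n}$.
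\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
(i) Take as candidates the screened, nearly optimal mechanisms for the $M$ approximating priors. By Proposition~\ref{prop:robust}, one of them is within $C/(nT)\le C/N$ of $V^*(\Pi)$. Now apply the upper bounds. The lower bounds carry over because $V^*(\Pi_\omega)$ is at least the revenue of any candidate.

(ii) In each round, run a screened member of $\mathcal M$ with the largest total past score. The past scores depend on a mechanism only through at most $T(2L+1)(n+1)2^L$ comparisons of a price with a grid point. By Sauer's lemma, there are at most $e^{CdL}$ distinct vectors of past scores.

After subtracting $\max_\G\hat R_0$, the scores are bounded by $B$, and they are i.i.d.\ across rounds. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected uniform deviation of their average over $t$ rounds by $CB\sqrt{dL/t}$. The shortfall in round $t+1$ is at most twice this, plus $CL2^{-L}$ for bias and screening. The first round costs at most $CB$. Averaging over rounds completes the proof.
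\end{proof}

\end{document}
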